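# A HYBRID PROJECTION METHOD WITH APOLLONIUS BALLS: LINEAR CONVERGENCE AND THE COST OF MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Liu's hybrid projection method for relaxed cocoercive mappings and strict pseudo-contractions, the inner step contracts toward the solution by a known factor $q<1$. The half-space cuts ignore this factor. We ask what happens if it is kept, so that every cut is an Apollonius ball. The method then converges linearly in every Hilbert space, and as $q\to1$ its worst rate in infinite dimensions is $1-\Theta((1-q)^3)$. If the old cuts are merged into one ball, the worst rate improves to $1-\Theta((1-q)^2)$. If they are merged into the usual half-space, a linear rate is guaranteed exactly when $q<1/\sqrt5$. Worst cases are taken over all finite families of strict pseudo-contractions, with no bound on their size.

## 1. Introduction

Let $H$ be a real Hilbert space. Consider mappings $A,B:H\to H$, a maximal monotone operator $M$, and $k$-strict pseudo-contractions $T_0,\dots,T_{N-1}$ of $H$. Let $f:H\times H\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. We write $F$ for the set of points $p$ such that
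$$0\in Bp+Mp,\qquad f(p,y)+\langle Ap,y-p\rangle\ge0\ \ \forall y\in H,\qquad T_ip=p\ \ \forall i.$$
Recall that $A$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2\qquad\forall x,y\in H.$$

Hybrid methods project a fixed point $x_0$ onto successive outer approximations of $F$. They go back to Haugazeau [5]; see also [1]. Nakajo and Takahashi [8] represent the past by one half-space, whereas Takahashi, Takeuchi and Kubota [13] keep every cut. Liu [7] applied the second idea to the step
$$\begin{cases}
y_n=(I+\lambda_nM)^{-1}(x_n-\lambda_nBx_n),\\
f(u_n,y)+\langle Ay_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-y_n\rangle\ge0\quad\forall y\in H,\\
z_n=\gamma_nu_n+(1-\gamma_n)T_{n\bmod N}\,u_n,\\
v_n=\alpha_nx_n+(1-\alpha_n)z_n,
\end{cases}\tag{1.1}$$
and obtained the following result.

**Theorem 1.1** ([7]). *Let $A$ and $B$ be relaxed $(\mu_i,\nu_i)$-cocoercive and $s_i$-Lipschitz, for $i=1,2$ respectively, with $m_i=\nu_i-\mu_is_i^2>0$. Let $r_n$ and $\lambda_n$ stay in compact subintervals of $(0,2m_1/s_1^2)$ and $(0,2m_2/s_2^2)$. Suppose that $0\le\alpha_n\le a<1$, $k\le\gamma_n\le\gamma<1$ and $F\ne\emptyset$. Put $C_0=H$ and*
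$$C_{n+1}=\{z\in C_n:\|v_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.2}$$
*Then $x_n\to P_Fx_0$.*

As Saeidi [11] observed, hypotheses of this kind force strong monotonicity. Thus $F=\{p\}$, and there is a computable $q\in(0,1)$ with
$$\|v_n-p\|\le q\|x_n-p\|.\tag{1.3}$$
The cut (1.2) uses this inequality only with $1$ in place of $q$, and it admits no linear rate that depends on $q$ alone (Remark 1). It is natural to ask whether the sharper cut
$$D_n=\{z\in H:\|v_n-z\|\le q\|x_n-z\|\}\tag{1.4}$$
gives a linear rate, and how much of the past should then be kept.

Linear rates are known under regularity assumptions for iterations without the projection of $x_0$; see [2]. For Haugazeau's scheme, the closest result we know is Pang's $O(1/n)$ estimate of the objective under an error bound [10]. Enclosing a fixed point in balls is a classical idea [12]. Merging two balls, or two quadratics, underlies the minimization methods of [3, 4], and aggregating cuts by their multipliers comes from bundle methods [6]. The ball methods move toward the centre of the enclosure. A hybrid method moves to its point nearest to $x_0$, and we know of no earlier dimension-free linear rate in that situation.

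In this paper we answer the question for three kinds of memory. If all balls are kept, the method converges linearly, and in the worst case it asymptotically needs order $(1-q)^{-3}$ steps per halving of the error (Theorems 3.1 and 3.2). If one merged ball is kept, the order is $(1-q)^{-2}$, so forgetting improves the worst case (Theorem 3.3). If one half-space is kept, a linear rate is guaranteed exactly for $q<1/\sqrt5$ (Theorem 3.4). The two orders are attained in infinite dimensions as $q\to1$, and all lower bounds allow $N$ to be large. The plain iteration $x_{n+1}=v_n$ has rate $q$, so these results also measure the cost of the hybrid step.

## 2. Preliminaries

Fix $q\in(0,1)$ and $x_0\neq p$. We call $\{v_n\}$ *admissible* if (1.3) holds for all $n$, where $v_n$ may be chosen after $x_n$ is known. Put
$$\kappa=\frac{1+q}{1-q},\qquad \tau=1-q^2,\qquad R=\|x_0-p\|,$$
so that $1/\kappa\le\tau\le4/\kappa$. We also write
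$$\varepsilon_n=\|x_n-p\|,\qquad \varphi_n=\|x_n-x_0\|^2,\qquad b_n=R-\|x_n-x_0\|\le\varepsilon_n .$$

**Lemma 2.1.** *Under the hypotheses of Theorem 1.1, $F$ is a singleton $\{p\}$, and (1.3) holds for every $q\in(0,1)$ with*
$$q\ge a+(1-a)\sup_n\big[(1-2r_nm_1+r_n^2s_1^2)(1-2\lambda_nm_2+\lambda_n^2s_2^2)\big]^{1/2}.$$
*The right side is less than $1$. Conversely, any $N$ pairs $(x_n,v_n)$, $0\le n<N$, satisfying (1.3) arise from (1.1) with data for which the right side equals $q$.*

*Proof.* Since $A$ is $m_1$-strongly monotone, $I-rA$ has Lipschitz constant $(1-2rm_1+r^2s_1^2)^{1/2}$, and similarly for $B$. Both resolvents and $\gamma_nI+(1-\gamma_n)T_i$ are nonexpansive. Hence $x_n\mapsto v_n$ is a $q$-contraction that fixes each point of $F$.

For the converse, take $f=0$, $M=0$, $Ax=Bx=x-p$, $(\mu_i,\nu_i,s_i)=(1,2,1)$, $\alpha_n=\gamma_n=0$ and $r_n=\lambda_n=1-\sqrt q$. Then $u_n=p+q(x_n-p)$. The mapping
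$$T_nz=p+\frac{\langle z-p,x_n-p\rangle}{q\|x_n-p\|^2}(v_n-p)$$
is nonexpansive, fixes $p$, and sends $u_n$ to $v_n$. If $x_n=p$, take $T_n\equiv p$. ∎

Thus estimates for (1.1) that depend only on $q$ and $R$ are the same as estimates for all admissible sequences.

**Lemma 2.2.** *Let $c_n=x_n+(v_n-x_n)/\tau$, $\rho_n=q\|x_n-c_n\|$ and $g_n(z)=\|z-c_n\|^2-\rho_n^2$. Then $D_n=\{g_n\le0\}$. If $p\in D_n$ and $d_n=\operatorname{dist}(x_n,D_n)$, then*
$$2\rho_n\le\kappa d_n,\qquad d_n\le\varepsilon_n\le\kappa d_n,\qquad g_n(x_n)=\kappa d_n^2.\tag{2.1}$$

*Proof.* Expansion gives $\|v_n-z\|^2-q^2\|x_n-z\|^2=\tau g_n(z)$. The rest follows from $d_n=(1-q)\|x_n-c_n\|$ and $d_n+2\rho_n=\kappa d_n$. ∎

Choosing an admissible $v_n$ therefore amounts to choosing a function $g(z)=\|z-c\|^2-\text{const}$, which we also call a *cut*, such that
$$g(x_n)=\tau\|x_n-c\|^2,\qquad g(p)\le0.\tag{2.2}$$
If $x_n=p$, then $D_n=\{p\}$, and each scheme below stays at $p$.

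**Lemma 2.3.** *Let $K$ be an intersection of finitely many balls $\{g_j\le0\}$, where $g_j(z)=\|z-c_j\|^2-\rho_j^2$. Suppose that $p\in K$ and $x=P_Kx_0\ne p$. There are $t_j\ge0$ with $t_jg_j(x)=0$ such that, for $W=1+\sum t_j$,*
$$\|z-x_0\|^2+\sum_jt_jg_j(z)=\|x-x_0\|^2+W\|z-x\|^2\qquad\forall z\in H.\tag{2.3}$$
*In particular, $x$ is a convex combination of $x_0$ and the $c_j$. With $\varepsilon=\|x-p\|$ and $b=R-\|x-x_0\|$,*
$$W\varepsilon^2\le R^2-\|x-x_0\|^2\le2Rb\le 2R\varepsilon,\qquad (W-1)\varepsilon\le2\|x-x_0\|.\tag{2.4}$$

*Proof.* The midpoint of $x$ and $p$ satisfies every constraint strictly, so Lagrange multipliers exist. The left side of (2.3) is then a quadratic with leading term $W\|z\|^2$ and minimizer $x$, which proves (2.3). For (2.4), take $z=p$ and use $R\le\varepsilon+\|x-x_0\|$. ∎

## 3. Main results

For $x_0\in H$, consider first the scheme that keeps every ball:
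$$C_0=H,\qquad C_{n+1}=C_n\cap D_n,\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{$*$}$$
The number $W$ of Lemma 2.3 need not increase from one step to the next. We show that over a block of about $\kappa^3$ steps, either the balls become smaller or all later values of $W$ become larger. Each alternative forces the error down.

**Theorem 3.1.** *Let $\{v_n\}$ be admissible, let $\{x_n\}$ be generated by $(*)$, and put $m=\lceil16\kappa^3\rceil$. Then*
$$\|x_n-p\|\le2^{-\lfloor n/m\rfloor}\|x_0-p\|\qquad\forall n\ge0.$$

*Proof.* Since $\varepsilon_n\le R$ by (2.4), it suffices to consider an index $n^*\ge m$ with $x_{n^*}\ne p$. Put $i^*=\lfloor n^*/m\rfloor$. For $n\le n^*$, let $W_n$ be given by Lemma 2.3 for $C_n$. Define
$$\eta_i=\min_{im\le j<(i+1)m}d_j\quad(i<i^*),\qquad w_i=\min_{im\le n\le n^*}W_n\quad(i\le i^*).$$
Because $x_{j+1}\in C_j\cap D_j$, identity (2.3) gives
$$\varphi_{j+1}-\varphi_j\ge W_j\|x_{j+1}-x_j\|^2\ge W_jd_j^2.\tag{3.1}$$

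**Step 1.** We show that $\eta_i^2/w_{i+1}\le\frac18\,\eta_{i-1}^2/w_i$ for $1\le i<i^*$.

Put $l=im$ and $\Delta=\kappa\eta_{i-1}$. By (2.1), $\operatorname{diam}C_l\le\Delta$. For $j\ge l$ we thus have $d_j\le\varepsilon_j\le\Delta$ and $2\rho_j\le\kappa\Delta$.

Let $(i+1)m\le n\le n^*$, and apply (2.3) for $C_n$ at $z=x_l$. The terms with $j<l$ are nonpositive. If $j\ge l$ and $t_j>0$, then $g_j(x_n)=0$, and so
$$g_j(x_l)=\|x_l-x_n\|^2+2\langle x_l-x_n,x_n-c_j\rangle\le\|x_l-x_n\|^2+\kappa\Delta^2 .$$
Hence $\varphi_n-\varphi_l\le W_n\kappa\Delta^2=W_n\kappa^3\eta_{i-1}^2$. On the other hand, (3.1) gives $\varphi_n-\varphi_l\ge mw_i\eta_i^2$. Minimizing over $n$ proves the claim.

**Step 2.** We estimate $\varepsilon_{n^*}$.

By (3.1), $m\eta_0^2\le R^2$, and $w_1\ge1$. Step 1 yields $\eta_{i^*-1}^2/w_{i^*}\le8^{1-i^*}R^2/m$. Now $\varepsilon_{n^*}\le\kappa\eta_{i^*-1}$ by the diameter bound, and $\varepsilon_{n^*}\le2R/w_{i^*}$ by (2.4). Therefore
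$$\varepsilon_{n^*}^3\le2R\kappa^2\,8^{1-i^*}R^2/m\le8^{-i^*}R^3.\qquad∎$$

The exponent $3$ cannot be lowered. As is customary in lower bounds [9], we choose the cuts adaptively and use fresh orthogonal directions. Small balls alone give a slow run of order $\kappa^2$ steps. A binary tree of large balls lets us restart such a run order $\kappa$ times while the error falls only by a constant factor.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If $\dim H=\infty$, $1-q^2\le2^{-16}$ and $x_0\neq p$, then for some admissible $\{v_n\}$ the sequence generated by $(*)$ satisfies*
$$\|x_n-p\|\ge\kappa^{-1}\exp(-Cn/\kappa^3)\,\|x_0-p\|\qquad\forall n\ge0.$$

*Proof.* Take $p=0$ and $x_0=-Re_*$ with $\|e_*\|=1$. Let $L\ge4$ be the largest integer with $\tau\le2^{-12-L}$. We issue the cuts in stages and rescale $H$ between stages. At the start of each stage the following holds.

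**(H)** $R\ge2^{L+1}$. The earlier centres lie in a finite-dimensional subspace $E\ni e_*$. Each earlier cut satisfies $g(z)\le-\frac12$ for all $z\in\mathbb Re_*+E^\perp$ with $\|z\|\le3$.

Initially there are no cuts, and we scale so that $R=2^{L+1}$. Below, $x$ denotes the current iterate.

**Step 1.** We confine the iterates to $\{\|z\|\le2\}$.

Issue cuts with centre $0$, and hence radius $q\|x\|$, until a radius is at most $2$. Before each of these cuts, some point $-\beta e_*$ with $2<\beta\le3$ is feasible, so $\|x\|>2$. Thus all these radii exceed $1$. Each is at most $q$ times the previous one, so the process ends.

**Step 2.** We construct comparison points.

Let $\mathcal T$ consist of the root $I_*=[0,2^L)$ and all dyadic intervals in $[0,2^{L-1})$ of length at least $8$. Write $I=[I^-,I^+)$, let $2^{h(I)}$ be its length, and let $\hat I$ be its parent. Put $e_{I_*}=e_*$, and choose orthonormal vectors $e_I\in E^\perp$ for the other intervals. Define
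$$\Gamma_3=32,\qquad\Gamma_h=2^{2+(3h+L)/4}\quad(4\le h\le L),\qquad \ell_I(z)=I^++\Gamma_{h(I)}\langle z,e_I\rangle .$$
With $\omega=2^{L+1}/R\le1$, minimizing $\|z-x_0\|$ is equivalent to minimizing
$$\Phi(z)=\omega\|z\|^2+\ell_{I_*}(z).$$
For $0\le s\le2^{L-1}$ put
$$z(s)=-\sum_{I\in\mathcal T,\ s\in I}\frac{I^+-s}{\Gamma_{h(I)}}\,e_I .$$
Since $\sum_h(2^h/\Gamma_h)^2\le\frac1{16}+\frac1{16}\sum_{j\ge0}2^{-j/2}<\frac12$, we have
$$\|z(s)\|^2\le\tfrac12,\qquad\Phi(z(s))\le s+\tfrac12,\qquad\ell_I(z(s))=\min\{s,I^+\}\ \text{ if }I^-\le s.\tag{3.2}$$
The stage has rounds $s=0,8,\dots,2^{L-1}-8$, each consisting of Steps 3 and 4. At the start of round $s$, every cut issued so far will satisfy
$$g(z(s'))\le-\tfrac12\qquad\text{for }s\le s'\le2^{L-1}.\tag{3.3}$$
For $s=0$ this follows from (H) and Step 1.

**Step 3.** We issue the large balls of round $s$.

Put $\bar t_h=2^{-3-(L-h)/4}$, so that $\sum_{h<L}\bar t_h<1$. For each $I\ne I_*$ with $I^-=s$, longest first, we issue a cut
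$$g_I(z)=\|z\|^2-1+\frac{\ell_I(z)-\ell_{\hat I}(z)}{t},\qquad0<t\le\bar t_h,\quad h=h(I).$$
For every such $t$ we have $g_I(0)\le-1$, and (3.3) is preserved by (3.2). Moreover, $g_I(z)\le0$ implies $\ell_I(z)\le\ell_{\hat I}(z)+\bar t_h$. Summing along the ancestors gives
$$\ell_J(x)\le\Phi(x)+1\tag{3.4}$$
whenever $J$ is the root or has already been treated.

It remains to choose $t$ so that the equality in (2.2) holds. The point $z(s)$ is feasible, so $\ell_{\hat I}(x)\le s+\frac32$ by (3.2) and (3.4). The vector $e_I$ is orthogonal to $x_0$ and to all earlier centres, and hence to $x$. Thus $\ell_I(x)=s+2^h$.

For $t=\bar t_h$ it follows that $g_I(x)\ge2^{h-1}/\bar t_h$. The centre of $g_I$ is $c=(\Gamma_{h+1}e_{\hat I}-\Gamma_he_I)/(2t)$, so $\|x-c\|\le2\Gamma_{h+1}/\bar t_h$. Therefore
$$\frac{g_I(x)}{\|x-c\|^2}\ge\frac{2^{h-3}\,\bar t_h}{\Gamma_{h+1}^2}\ge2^{-12-(h+3L)/4}\ge\tau .$$
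As $t\to0$, the numerator is $O(1/t)$ and the denominator has order $1/t^2$. By continuity, the ratio equals $\tau$ for some $t\in(0,\bar t_h]$.

**Step 4.** We issue $\lfloor2^{-12}\tau^{-2}\rfloor$ small balls in round $s$.

Let $I=[s,s+8)$. At present $\Phi(x)\le s+\frac12$. As long as $\Phi(x)\le s+1$, inequality (3.4) gives $\langle x,e_I\rangle\le-\frac3{16}$. Choose a unit vector $e$ orthogonal to $E$ and to all vectors chosen so far. Issue the cut $g$ with centre $c=4(e_I+e)$ and radius $q\|x-c\|$.

Since $\|x-c\|\le8$, we have $g(x)\le64\tau$. If $z\perp c$ and $\|z\|^2\le\frac12$, then
$$g(z)=g(x)+\|z\|^2-\|x\|^2+8\langle x,e_I\rangle\le64\tau+\tfrac12-\tfrac32\le-\tfrac12.\tag{3.5}$$
This applies to $z=0$ and to $z(s')$ for $s'\ge s+8$. So the cut is admissible, and (3.3) holds with $s+8$ in place of $s$.

Put $\xi=8\tau$ and
$$y=(1-2\xi^2)x+2\xi^2z(s+8)+\xi e .$$
By convexity and orthogonality, each earlier cut has value at most $-\xi^2+\xi^2=0$ at $y$. Likewise $g(y)\le64\tau-\xi^2+\xi^2-8\xi=0$. Hence the next iterate $x'$ satisfies
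$$\Phi(x')\le\Phi(y)\le(1-2\xi^2)\Phi(x)+2\xi^2\big(s+\tfrac12+8\big)+\xi^2 .$$
By induction, $\Phi\le s+\frac12+17j\xi^2$ after $j$ small cuts. This is at most $s+1$ for $j\le2^{-12}\tau^{-2}$, so all the announced cuts can be issued.

**Step 5.** We pass to the next stage.

The stage has $2^{L-4}>2^{-17}/\tau$ rounds, and therefore at least $2^{-30}\tau^{-3}\ge2^{-36}\kappa^3$ cuts. Let $E'$ be spanned by $E$ and the new vectors. Take $z\in\mathbb Re_*+E'^\perp$ with $\|z\|\le\frac18$. Then $\ell_{I_*}(z)\ge2^{L-1}$, and $\ell_I(z)=I^+$ for $I\ne I_*$, so $g_I(z)\le-\frac12$. All other cuts satisfy the same bound, by (H), Step 1 and (3.5).

In particular, $-e_*/8$ is feasible throughout the stage, so every iterate of the stage has norm at least $\frac18$. Multiplying all lengths by $24$ restores (H).

In the initial units $R=2^{L+1}\le\kappa/8$. Hence $\varepsilon_n\ge24^{-i}R/\kappa$ when the cut $g_n$ belongs to stage $i=0,1,\dots$, and in that case $i\le2^{36}n/\kappa^3$. ∎

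We next replace the intersection of the old balls by a single ball. Put $W_0=1$ and
$$\begin{cases}
h_n(z)=\varphi_n+W_n\|z-x_n\|^2-\|z-x_0\|^2,\qquad Q_n=\{h_n\le0\},\\
x_{n+1}=P_{Q_n\cap D_n}x_0,\\
W_{n+1}=1+s(W_n-1)+t,
\end{cases}\tag{$**$}$$
where $s,t\ge0$ are Lagrange multipliers of $h_n\le0$ and $g_n\le0$ for minimizing $\|z-x_0\|^2$. If an iterate equals $p$, the sequence is continued by $p$.

Here $Q_0=H$. Lemma 2.3 gives $h_{n+1}=sh_n+tg_n$, and $t>0$ by (3.6) below. By induction, $Q_n$ is a ball containing $p$ for $n\ge1$.

**Theorem 3.3.** *For every admissible $\{v_n\}$, the sequence generated by $(**)$ satisfies*
$$\|x_n-p\|\le\sqrt2\,\exp\!\big(-n/(8\kappa^2)\big)\|x_0-p\| .$$
*If $\dim H=\infty$ and $q^2\ge\frac34$, then for some admissible $\{v_n\}$ and all $n$,*
$$\|x_n-p\|\ge\tfrac12\big(1-11(1-q^2)^2\big)^n\|x_0-p\| .$$

*Proof.* **Step 1.** Suppose that $x_{n+1}\ne p$, and put $\theta=1-b_{n+1}/b_n\in[0,1)$. We show that
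$$\log(W_n/W_{n+1})\le-1/\kappa+4\kappa\theta .$$

Drop the index $n$, and mark the index $n+1$ by a prime. Put $\delta=\varphi'-\varphi$. Since $x'\in Q\cap D$, we have $\delta\ge W\|x'-x\|^2$ and $\|x'-x\|\ge d$. Evaluating $h'=sh+tg$ at $x$ gives
$$t\kappa d^2=\delta+W'\|x'-x\|^2,\qquad\text{so}\qquad t\ge W'/\kappa.\tag{3.6}$$
The claim is clear if $W'\ge3W$. Otherwise $t\kappa d^2\le4\delta$. Because $W=W'-t+(1-s)(W-1)$, it suffices to prove
$$(1-s)(W-1)\le4\kappa\theta W'.\tag{3.7}$$
We may assume $s<1$. Differentiating $h'=sh+tg$ at $x'$ gives
$$(1-s)(x'-x_0)+sW(x'-x)=t(c-x').$$
As $\langle x'-x_0,x'-x\rangle\ge0$, we obtain
$$(1-s)\|x'-x_0\|\le t\rho\le t\kappa d/2.\tag{3.8}$$
Now $\delta\le2\|x'-x_0\|\theta b$ and $b\le\varepsilon$. Multiplying (3.8) by $d$ therefore gives $(1-s)d\le4\theta\varepsilon$. In particular $1-s\le4\kappa\theta$.

By (2.4) and (3.8), we also have $(1-s)(W-1)\varepsilon\le t\kappa d$, whence $(1-s)^2(W-1)\le4\kappa\theta t$. Consequently
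$$(1-s)(W-1)=(1-s)s(W-1)+(1-s)^2(W-1)\le4\kappa\theta\big(s(W-1)+t\big),$$
which proves (3.7).

**Step 2.** We prove the upper bound.

Let $x_n\ne p$. Sum Step 1 over $j<n$, using $1-b_{j+1}/b_j\le\log(b_j/b_{j+1})$, and then apply (2.4):
$$\frac n\kappa\le\log W_n+4\kappa\log\frac R{b_n}\le4\kappa\log\frac{W_nR}{b_n}\le4\kappa\log\frac{2R^2}{\varepsilon_n^2}.$$

**Step 3.** We prove the lower bound.

Take $p=0$, orthonormal vectors $e_n\perp x_0$, and $c_n=\varepsilon_ne_n$. Inductively $x_n\in\operatorname{span}\{x_0,e_0,\dots,e_{n-1}\}$. Hence $g_n(x_n)=2\tau\varepsilon_n^2$ and $g_n(0)=(1-2q^2)\varepsilon_n^2\le-\varepsilon_n^2/2$. Each cut satisfies
$$g_j(z)\ge\tfrac12\|z\|^2-2\varepsilon_j^2+g_j(0)\ge\tfrac12\|z\|^2+5g_j(0).$$
For $n\ge1$, the function $\bar g=h_n/(W_n-1)$ is a convex combination of earlier cuts, and $\bar g(x_n)=0$. It follows that $\bar g(0)\le-\varepsilon_n^2/10$.

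Put $y=(1-10\tau^2)x_n+\tau\varepsilon_ne_n$. Convexity gives
$$\bar g(y)\le10\tau^2\bar g(0)+\tau^2\varepsilon_n^2\le0,\qquad g_n(y)\le(2\tau-5\tau^2+\tau^2-2\tau)\varepsilon_n^2\le0 .$$
Thus $y\in Q_n\cap D_n$, also when $n=0$, and
$$R^2-\varphi_{n+1}\ge(1-10\tau^2)(R^2-\varphi_n)-\tau^2\varepsilon_n^2\ge(1-11\tau^2)(R^2-\varphi_n).$$
Finally, $\varepsilon_n\ge(R^2-\varphi_n)/(2R)$. ∎

Setting $W_n\equiv1$ in $(**)$ turns $Q_n$ into the half-space of [5, 8]:
$$Q_n=\{z:\langle z-x_n,x_0-x_n\rangle\le0\},\qquad x_{n+1}=P_{Q_n\cap D_n}x_0.\tag{${*}{*}{*}$}$$
By the characterization of the projection, $p\in Q_n$ for all $n$.

**Theorem 3.4.** *For every admissible $\{v_n\}$, the sequence generated by $({*}{*}{*})$ satisfies*
$$\|x_{n+1}-p\|\le\frac{2q}{\sqrt{1-q^2}}\,\|x_n-p\|,$$
*so it converges linearly if $q<1/\sqrt5$. If $q\ge1/\sqrt5$, there is an admissible example in $\mathbb R^2$ with $\inf_{n\ge1}n\|x_n-p\|>0$.*

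*Proof.* **Step 1.** We prove the estimate.

Use primes as before, and let $x\ne p$. The segment from $x'$ to $x$ lies in $Q$, and its points other than $x'$ are closer to $x_0$ than $x'$ is. They therefore lie outside $D$. Hence $g(x')=0$ and $\langle x'-c,x-x'\rangle\ge0$, which gives $\|x-x'\|^2\le g(x)$.

The inversion $\iota(z)=x+g(x)(z-x)/\|z-x\|^2$ maps $D$ into itself, because $g(\iota(z))=g(x)g(z)/\|z-x\|^2$. Thus
$$2\rho\ge\|\iota(x')-\iota(p)\|=\frac{g(x)\,\varepsilon'}{\|x'-x\|\,\varepsilon}\ge\sqrt{g(x)}\;\frac{\varepsilon'}\varepsilon .$$
Since $g(x)=(1-q^2)\rho^2/q^2$, the estimate follows.

**Step 2.** We construct the example.

Let $x_0=0$, $\|x_1\|=1$ and $c_0=x_1/(1-q)$, so that $x_1=P_{D_0}x_0$. For $n\ge1$ put $e_n=x_n/\|x_n\|$. Write $p-x_n=a_ne_n+a_n'e_n^\perp$, orienting the unit vector $e_n^\perp$ so that $a_n'\ge0$. Choose $p\in D_0$ with $a_1'=2a_1$ and $0<a_1\le\frac19$, which is possible for small $a_1$. Define
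$$l_n=a_n+a_n',\qquad x_{n+1}=x_n+l_ne_n^\perp,\qquad\psi_n=\arctan(l_n/\|x_n\|),\qquad\psi_0=\arctan\tfrac13 .$$
Then $p-x_{n+1}=a_n(e_n-e_n^\perp)$, so
$$a_{n+1}=a_n(\cos\psi_n-\sin\psi_n),\qquad a_{n+1}'=a_n(\cos\psi_n+\sin\psi_n).$$
By induction, $0<a_n\le a_n'$, both $l_n$ and $\psi_n$ are nonincreasing, and $l_n=2a_n/(1-\tan\psi_{n-1})\le3a_n$.

Put $c_n=x_{n+1}+\rho e_{n+1}$, where $\rho>0$ solves
$$(q^{-2}-1)\rho^2=l_n^2+2\rho l_n\sin\psi_n .$$
This equation says that $\rho=q\|x_n-c_n\|$. As $q^{-2}-1\le4$, we get $2\rho\ge l_n$. Using $\sin\psi_n\le\frac13$, we then get $4\rho^2\ge l_n^2(1+\sin\psi_n)\ge l_n^2/\cos^2\psi_n$. Therefore
$$\rho\ge\frac{a_n}{\cos\psi_n\,(1-\tan\psi_n)}=\frac{a_n^2}{a_{n+1}},\qquad g_n(p)=2a_n^2-2\rho a_{n+1}\le0 .$$
So the cut is admissible. Also $x_{n+1}=P_{D_n}x_0$ and $x_{n+1}\in Q_n$, so $\{x_n\}$ is generated by $({*}{*}{*})$.

Finally, $a_{n+1}\ge a_n(1-2\tan\psi_n)\ge a_n(1-6a_n)$. Hence $1/a_{n+1}\le1/a_n+18$, and $\varepsilon_n\ge a_n$ completes the proof. ∎

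**Remark 1.** The half-space scheme (1.2) can fail to converge linearly for every $q\in(0,1)$. Take $p=0$, $R=1$ and $v_n=q\varepsilon_ne_n$, with orthonormal $e_n\perp x_0$. Then $\varepsilon_n\to0$, because $\varphi_{n+1}-\varphi_n\ge\varepsilon_n^2/4$.

Put $\beta_n=\min_{j<n}\varepsilon_j$. The set $C_n$ contains the ball of radius $(1-q)\beta_n/2$ about $0$, so $b_n\ge(1-q)\beta_n/2$. Moreover $x_n+(\varepsilon_n/q)e_n\in C_{n+1}$. This gives $\varphi_{n+1}-\varphi_n\le\varepsilon_n^2/q^2$ and $\varepsilon_{n+1}\le(1+1/q)\varepsilon_n$.

Fix $l$. If $n$ is large and $\varepsilon_n<\beta_n$, then $b_n-b_{n+l}=O(\beta_n^2)$, so $\beta_{n+l}\ge b_{n+l}\ge(1-q)\beta_n/4$. Applying this at the first decrease of $\beta$ in each window of length $l$ gives $\beta_{n+l}\ge(1-q)\beta_n/4$ for all large $n$. Since $l$ is arbitrary, $\varepsilon_n^{1/n}\to1$.

**Remark 2.** By Lemma 2.1, every finite part of each example comes from (1.1). The whole sequence of Theorem 3.2 comes from a single finite family, with $N$ depending only on $q$.

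Indeed, in the units of the current stage we have $\frac18\le\|x_n\|\le2^{L+2}$ and $g_n(0)\le-\frac12$, and the stages have bounded length. So there are $\delta>0$ and $N$ such that $\|v_n\|\le(1-\delta)q\|x_n\|$ and $\|x_j\|\le\frac\delta2\|x_n\|$ for $j\ge n+N$. On each residue class modulo $N$, the assignment $qx_n\mapsto v_n$, $0\mapsto0$ is then nonexpansive. Kirszbraun's theorem extends it to a nonexpansive $T_i:H\to H$, and the other data are as in Lemma 2.1.

We have not determined whether the exponents $3$ and $2$, or the threshold $1/\sqrt5$, remain sharp when $N=1$.
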